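# Limit laws of loss shares under joint collapse of arbitrarily dependent portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two portfolios of $n\ge2$ assets suffer i.i.d. pairs of non-negative, unbounded losses. We determine all laws that can arise as the joint limit of the assets' shares in the two aggregate losses, given that both aggregates exceed thresholds tending to infinity at unrestricted rates. Apart from the existence of the limit, nothing further is assumed about the margins or the dependence. There are exactly four families, each with at most two parameters. In the fourth, one asset carries the whole loss of one portfolio, and the loss of the other is split by a Dirichlet law. If the remaining assets have Dirichlet parameter $a<\infty$, then the parameter of the carrier can be any number in $[0,a]$, or exactly $a+1$, and nothing else. When the scaled aggregate loss also converges, this gives all possible asymptotic constants of the conditional tail moments. For $d\le n$ portfolios, every limit consists, given its pattern of zeros, of Dirichlet vectors that are equal or independent.

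**Keywords:** Asymptotics, Dependence, Conditional tail moment, Dirichlet distribution, Single big jump.

**Mathematics Subject Classification (2020)** Primary 60F05 · Secondary 62E10, 62P05, 91G70

## 1. Introduction

Suppose that two portfolios hold $n\ge2$ positions each. The $i$th position of the first loses $X_i$, and the matching position of the second, for instance its hedge, loses $Y_i$. We refer to the pair as asset $i$. The pairs are independent and identically distributed (i.i.d.), while $X_i$ and $Y_i$ may be dependent. With $S=\sum_iX_i$ and $T=\sum_iY_i$, the event $\{S>x,T>y\}$ is a joint collapse. The part played in it by asset $k$ is measured by
$$\rho_k(x,y;\beta)=E\big(X_k^\beta\mid S>x,\ T>y\big),\qquad \beta>0,\tag{1.1}$$
a higher-order, two-portfolio version of the marginal expected shortfall of Acharya et al. (2017).

For a single portfolio, such quantities have been computed class by class. Li (2023) treated tail moments of regularly varying losses, among others, and Wang and Li (2024) treated convolution-equivalent and Gamma-like losses. Armendáriz and Loulakis (2011) described the conditional law of subexponential summands. For two summands with an eventually log-convex or log-concave density, Lehtomaa (2015) gave conditions for a single big jump and for an equal split.

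Chen et al. (2025) studied (1.1) under the Farlie–Gumbel–Morgenstern (FGM) copula as $x\wedge y\to\infty$. They obtained $\rho_k\sim x^\beta/n$ for light-tailed convolution-equivalent losses, and $\rho_k\sim\frac{\alpha}{\alpha-\beta}x^\beta/n$ for regularly varying losses of index $\alpha$. Neither constant involves the copula parameter. Recent work on dependent losses includes second-order expansions under FGM dependence by Hu et al. (2026), joint tails of aggregate claims by Konstantinides and Passalidis (2026), and a few-big-jumps principle for stretched-exponential vectors by Gantert et al. (2026). Each of these works starts from a prescribed class of tails.

The findings of Chen et al. (2025) raise a general question: how much can dependence change the allocation of a joint collapse among the assets? We answer it for non-negative losses, without prescribing either the margins or the copula. We assume only that the two vectors of shares have a joint limit law as $x\wedge y\to\infty$, and we find all such laws. Although the joint distribution of the losses is arbitrary, at most two real parameters survive. Dependence can change the constant in (1.1), but only by singling out one asset. We also prove a structure theorem for any number $d\le n$ of portfolios. To our knowledge, no classification of this kind was available for joint collapse.

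Three earlier ideas enter the proofs.

- Independence of shares and sums characterises gamma laws (Lukacs, 1955; Laha and Lukacs, 1960). The vector case is due to Bobecka and Wesołowski (2004).
- Exponential families have few limit laws (Balkema et al., 1999).
- Heavy tails can be detected by subadditive exponential weights (Rudin, 1973; Foss and Korshunov, 2007; Denisov et al., 2007).

Lukacs' theorem needs independent assets, and conditioning on a collapse destroys independence. An exponential tilt restores it. However, no tilt exists in a heavy-tailed direction, and under dependence a tilt that makes one portfolio large may make the other small. Most of our work lies in overcoming these two obstacles and in finding the exact range of the exceptional asset's parameter.

## 2. Preliminaries and main results

Throughout, $2\le d\le n$ are fixed. The vector $\mathbf X=(X^1,\dots,X^d)$ has non-negative components, each with unbounded support, and $\mathbf X_1,\dots,\mathbf X_n$ are independent copies of it. Let $\Delta$ be the unit simplex in $\mathbb R^n$, with vertices $e_1,\dots,e_n$. Put
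$$S^j=\sum_{i=1}^nX_i^j,\qquad W^j=(X_1^j,\dots,X_n^j)/S^j\in\Delta,$$
with $W^j=e_1$ if $S^j=0$. The share matrix $\mathbf W$ has columns $W^1,\dots,W^d$. Inequalities between vectors are componentwise. For $d=2$ we write $(X,Y)$, $(S,T)$ and $(W,V)$.

A law $\mu$ on $\Delta^d$ is a *collapse law* if, for some $\mathbf X$,
$$\mathcal L(\mathbf W\mid\mathbf S>\mathbf x)\Rightarrow\mu\qquad\text{as }\min_jx_j\to\infty.\tag{2.1}$$
Portfolio $j$ is *concentrated* if, under $\mu$, $W^j\in\{e_1,\dots,e_n\}$ almost surely.

### 2.1 Tilts and heavy tails

Let $\varphi(\mathbf t)=Ee^{\mathbf t\cdot\mathbf X}$. A *tilt* is a law $e^{\mathbf t\cdot\mathbf z}P(\mathbf X\in d\mathbf z)/\varphi(\mathbf t)$ with $\mathbf t\ge\mathbf 0$ and $\varphi(\mathbf t)<\infty$. A variable $Z\ge0$ is *heavy-tailed* if $Ee^{\delta Z}=\infty$ for all $\delta>0$. A loss in the convolution-equivalent class $\mathscr S(\gamma)$, $\gamma\ge0$, is heavy-tailed after tilting by $\gamma$.

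### 2.2 Dirichlet distributions

For $p\in\Delta$ and $0<A<\infty$, let $\mathrm{Dir}(A,p)$ be the law of the shares of independent gamma variables with shapes $Ap_i$ and a common scale. Shape zero means the constant zero. Let $\mathrm{Dir}(\infty,p)$ be the point mass at $p$.

For $a\in(0,\infty]$ and $r\ge0$, let $D^{(i)}_{a,r}$ be the Dirichlet law with parameter $ra$ at position $i$ and $a$ elsewhere. Thus $A=(r+n-1)a$, and $p$ is proportional to $(1,\dots,r,\dots,1)$. For $r=1$ we obtain the symmetric law $D_a$.

A law on $\Delta^d$ is a *Dirichlet product* if the columns split into mutually independent classes, and the columns in each class are almost surely equal and have a Dirichlet law. It is *symmetric* if all these laws are of the form $D_a$.

### 2.3 Main results

The first theorem gives the complete list for two portfolios.

**Theorem 2.1.** *Let $d=2$ and $n\ge2$. A law on $\Delta^2$ is a collapse law if and only if it is the law of a pair $(W,V)$ of one of the following types, where $a,a'\in(0,\infty]$.*

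- **I.** *$W=e_I$ and $V=e_J$, where $(I,J)$ is uniform on the diagonal of $\{1,\dots,n\}^2$ with probability $q\in[0,1]$, and uniform off the diagonal otherwise.*
- **II.** *$W$ and $V$ are independent, with laws $D_a$ and $D_{a'}$.*
- **III.** *$W=V$, with law $D_a$.*
- **IV.** *Up to interchanging $W$ and $V$: $V=e_J$ with $J$ uniform, and given $J$ the vector $W$ has law $D^{(J)}_{a,r}$, where*
$$0\le r\le1\qquad\text{or}\qquad r=1+1/a.\tag{2.2}$$

The second theorem treats any number of portfolios. The *zero pattern* of $\mathbf W$ is the set of positions at which it vanishes.

**Theorem 2.2.** *Let $2\le d\le n$.*

*(a) Under a collapse law, the conditional law of $\mathbf W$ given any zero pattern of positive probability is a Dirichlet product. In particular, a collapse law is a mixture of at most $2^{nd}$ Dirichlet products.*

*(b) The collapse laws with no concentrated portfolio are exactly the symmetric Dirichlet products.*

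We now return to (1.1). Write $(z)_\beta=\Gamma(z+\beta)/\Gamma(z)$ and $(0)_\beta=0$.

**Corollary 2.1.** *Let $d=2$ and assume (2.1). Assume also that the law of $S/x$ given $\{S>x,T>y\}$ converges to a proper law as $x\wedge y\to\infty$. Then this law has tail $u^{-\alpha}$, $u>1$, for some $\alpha\in(0,\infty]$, and $\rho_k(x,y;\beta)\sim C_\beta x^\beta$ for $0<\beta<\alpha$.*

- *If $\alpha<\infty$, then $C_\beta=\dfrac{\alpha}{n(\alpha-\beta)}$.*
- *If $\alpha=\infty$, then either $C_\beta\equiv1/n$, or there are $a\in(0,\infty]$ and $r\in[0,1]$ such that*
$$C_\beta\equiv\frac{(ra)_\beta+(n-1)(a)_\beta}{n\,\big((r+n-1)a\big)_\beta},\tag{2.3}$$
*read as a limit when $a=\infty$.*

**Remark 2.1.** By Lemma 4.3 below, a portfolio with convolution-equivalent losses is concentrated whenever (2.1) holds. For such losses, under the hypotheses of the corollary, the two constants of Chen et al. (2025) are therefore the only possible ones for every copula. For other margins, Example 3.2 attains every constant in (2.3).

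**Remark 2.2.** The results classify limits and do not describe their domains of attraction. For $d\ge3$, Theorem 2.2(a) is a necessary condition only. Convergence along the line $x=y$ cannot replace (2.1), as Example 3.4 shows.

## 3. Examples

Examples 3.1–3.3 prove the sufficiency parts of Theorems 2.1 and 2.2(b). Below, $\xi$ and $\xi'$ are independent variables with tail $1/x$ for $x\ge1$, independent of everything else.

### 3.1 Types I–IV

**Example 3.1.** Let $X=B\xi$ and $Y=B'\xi'$, where $B,B'$ are Bernoulli variables with positive means. Given all the Bernoulli variables, the portfolios are independent, and each collapses through a single big jump. Hence the limit is of type I, with $P(I=i,J=k)$ proportional to $E(B_iB'_k)$. This gives $q=\lambda/(\lambda+n-1)$, where $\lambda=E(BB')/(EB\,EB')$ can be any number in $[0,\infty)$. The choice $X=Y=\xi$ gives $q=1$.

**Example 3.2.** If $a<\infty$, let $Z_r$ be gamma with shape $ra$ and scale one. If $a=\infty$, let $Z_r=\sqrt r\,|N|$ with $N$ standard normal. Take independent $Z_{r_1},\dots,Z_{r_n}$ with $s=\sum r_i>0$. Given that their sum exceeds $x$, their shares converge to $\mathrm{Dir}(as,(r_i/s)_i)$.

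For $a<\infty$ this is exact, and the tail of the sum is of order $x^{as-1}e^{-x}$. For $a=\infty$ it follows from Gaussian large deviations, because $\sum z_i^2/(2r_i)$ has the unique minimiser $z_i=r_i/s$ on $\{\sum z_i\ge1\}$. The tail is then $\exp\{-(1+o(1))x^2/(2s)\}$. In both cases a smaller $s$ gives a tail of smaller order.

Taking the components of $\mathbf X$ to be equal or independent variables of the form $Z_1$ gives every symmetric Dirichlet product, and so types II and III.

Next let $(X,Y)$ equal $(Z_1,0)$ or $(Z_r,\xi)$, each with probability $1/2$. Given that $k\ge1$ assets are of the second kind, $T$ has tail asymptotic to $k/y$, and $s=n-k+kr$. If $r<1$, the case $k=1$ dominates as $x\wedge y\to\infty$. If $r=1$, then $X$ and $Y$ are independent. This gives type IV for every $r\le1$.

**Example 3.3.** Let $X$ be gamma with shape $a<\infty$, let $U$ be an independent standard exponential variable, and put $Y=e^{X/U}$. Let $Z=\max_iX_i/U_i$, attained at $J$.

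Given $X_1,\dots,X_n$, the variables $U_i/X_i$ are independent exponentials with rates $X_i$. So $J=i$ with probability $W_i$, and $S/Z$ is standard exponential and independent of $J$. It follows that $(W,J)$ is independent of $(S,Z)$. Given $J$, the vector $W$ is Dirichlet with parameter $a+1$ at $J$ and $a$ elsewhere.

We have $e^Z\le T\le ne^Z$ and $P(Z>z\mid S)=1-e^{-S/z}$. By concavity,
$$P(Z>z-\log n\mid S)\le\frac{z}{z-\log n}\,P(Z>z\mid S).$$
Thus the condition $T>y$ may be replaced by $Z>\log y$, uniformly in $x$.

Fix $K>0$. By lack of memory, the conditional probability that a second ratio $X_i/U_i$ exceeds $Z-K$ is at most $(S/Z)K/(Z-K)$. Given $S>x$ and $Z>\log y$, this has mean at most $K/(\log y-K)$. Hence $V-e_J\to0$ in probability, and the limit is of type IV with $r=1+1/a$.

### 3.2 Convergence along a line

**Example 3.4.** Let $X=Z+Z'$ and $Y=2Z$, where $Z$ and $Z'$ are independent exponentials with rates $2$ and $1$. Given $S>x$ and $T>x$, both $\sum Z_i/x$ and $\sum Z_i'/x$ tend to $1/2$ in probability. So $(W,V)$ converges in law to $((V+V')/2,V)$, with $V,V'$ independent and uniform on $\Delta$. This law is of none of the four types.

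## 4. Proofs of the main results

From now on (2.1) holds. Let $\mathcal F$ be the set of 1-Lipschitz functions on $\Delta^d$ that are bounded by one. Then
$$\eta(L):=\sup_{f\in\mathcal F}\ \sup_{\min x_j\ge L}\big|E(f(\mathbf W)\mid\mathbf S>\mathbf x)-\mu(f)\big|\to0\qquad\text{as }L\to\infty.$$

A law of $(\mathbf X_1,\dots,\mathbf X_n)$ is *weighted* if its density with respect to the original law is proportional to $\prod_j\psi_j(S^j)$, where the $\psi_j$ are non-negative, non-decreasing and left-continuous. If $Q$ is a tilt, then $Q^{\otimes n}$ is weighted.

A sequence of laws $P_m$ is *admissible* if its total variation distance from the set of weighted laws tends to zero. Admissibility survives reweighting by uniformly bounded functions $\psi_m(S^j)$ of the above kind, provided that $\liminf E_m\psi_m(S^j)>0$.

A *box* is a set $\prod_j(u_j,v_j]$ with $0\le u_j<v_j\le\infty$. The *defect* of a law $P^*$ is
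$$\operatorname{def}(P^*)=\sup_{f\in\mathcal F,\ B\text{ a box}}\big|E^*[f(\mathbf W)-\mu(f);\ \mathbf S\in B]\big|.$$

### 4.1 Some lemmas

The first lemma transfers (2.1) to weighted laws.

**Lemma 4.1.** *If $P^*$ is weighted, $f\in\mathcal F$ and $\min x_j\ge L$, then*
$$\big|E^*[f(\mathbf W)-\mu(f);\ \mathbf S>\mathbf x]\big|\le\eta(L)\,P^*(\mathbf S>\mathbf x).\tag{4.1}$$
*If $(P_m)$ is admissible and the lower endpoints of the boxes $B_m$ all tend to infinity, then for every continuous $f$,*
$$E_m[f(\mathbf W)-\mu(f);\ \mathbf S\in B_m]\to0.\tag{4.2}$$
*If $(P_m)$ is admissible and $\min_jS^j\to\infty$ in probability, then $\operatorname{def}(P_m)\to0$.*

**Proof.** We have
$$\psi_j(z)\mathbf 1(z>x_j)=\psi_j(x_j)\mathbf 1(z>x_j)+\int_{[x_j,\infty)}\mathbf 1(z>v)\,d\psi_j(v).$$
So $P^*(\cdot\mid\mathbf S>\mathbf x)$ is a mixture of the laws $P(\cdot\mid\mathbf S>\mathbf v)$ with $\mathbf v\ge\mathbf x$, which gives (4.1). The other statements follow by inclusion–exclusion and uniform approximation by Lipschitz functions. ∎

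We shall use (4.2) as follows. Suppose that $\sigma_m^j\to\infty$ and that the array $(X_i^j/\sigma_m^j)$ converges in law on $[0,\infty]^{nd}$ to $(\xi_i^j)$, with column sums $\Sigma^j$. Sums and shares are continuous on the open set where all sums lie in $(0,\infty)$. Hence, conditionally on that set, the shares of $\xi$ have law $\mu$ and are independent of $\boldsymbol\Sigma$. If the rows $\boldsymbol\xi_i$ are independent, they remain so after conditioning on all entries being finite.

The next lemma replaces tilting in a heavy-tailed direction. The weights are of the kind used by Foss and Korshunov (2007) and Denisov et al. (2007). For $\delta,R>0$ put
$$g(z)=g_{\delta,R}(z)=e^{\delta(z\wedge R)}-1.$$

**Lemma 4.2.**

*(i) If $\delta R\ge1$ and $Z_1,\dots,Z_n\ge0$ are independent with $Eg(Z_i)\le\varepsilon\le1$, then $E|g(\sum Z_i)-\sum g(Z_i)|\le2^n\varepsilon^2$.*

*(ii) If $Z$ is heavy-tailed, then for all $\delta,\varepsilon>0$ exactly one $R$ satisfies $Eg(Z)=\varepsilon$. If the law of $Z$ lies in a tight family, and $\delta$ is small in terms of $\varepsilon$ and the family, then this equation forces $\delta R\ge1$.*

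*(iii) Let $Q_m$ be tilts under which $X^j$ is tight. Let $g_m=g_{\delta_m,R_m}$ satisfy $E_{Q_m}g_m(X^j)=\varepsilon_m\to0$, $\delta_m\le\varepsilon_m^2$ and $\delta_mR_m\ge1$. Let $\widetilde Q_m$ have density $g_m(X^j)/\varepsilon_m$ with respect to $Q_m$. Give a uniformly chosen asset $I$ the law $\widetilde Q_m$ and the others the law $Q_m$, independently. The resulting sequence is admissible, and $S^j\to\infty$ and $W^j-e_I\to0$ in probability.*

**Proof.** (i) Write $g_i=g(Z_i)$. We always have $g(\sum Z_i)\le\prod(1+g_i)-1$, with equality if $\sum Z_i\le R$. Otherwise $g(\sum Z_i)=G:=g(R)\ge1$, and Bonferroni's inequality gives
$$G\ge G\Big(1-\prod(1-g_i/G)\Big)\ge\sum g_i-\sum_{i<k}g_ig_k.$$
In both cases $|g(\sum Z_i)-\sum g_i|\le\prod(1+g_i)-1-\sum g_i$. Now take expectations.

(ii) The map $R\mapsto Eg(Z)$ is continuous and increases strictly from $0$ to $\infty$. If $\delta R<1$, then $Eg(Z)\le Ee^{(\delta Z)\wedge1}-1$. This tends to zero with $\delta$, uniformly over a tight family.

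(iii) The law described is $Q_m^{\otimes n}$ reweighted by $\sum_ig_m(X_i^j)$. By (i), it is within $O(\varepsilon_m)$ of $Q_m^{\otimes n}$ reweighted by $g_m(S^j)$. Moreover $\widetilde Q_m(X^j\le L)\le(e^{\delta_mL}-1)/\varepsilon_m\to0$ for every $L$, while the other losses in portfolio $j$ are tight. ∎

**Lemma 4.3.** *If $X^j$ is heavy-tailed under some tilt $Q$, then portfolio $j$ is concentrated.*

**Proof.** Apply Lemma 4.2(iii) with $Q_m=Q$. There are $n-1\ge d-1$ assets with law $Q$, so for each fixed $L$,
$$\liminf_mP_m\big(\min_kS^k>L\big)\ge\prod_{k\ne j}Q(X^k>L)>0.$$
Take $f=1-\max_iW_i^j$ in (4.1). Since $f\to0$ in probability, we obtain $\mu(f)\le\eta(L)$. Now let $L\to\infty$. ∎

The following lemma finds one tilt that serves all portfolios at once.

**Lemma 4.4.** *Put $c=2^{-d}/3$. For every $L>0$ there is a tilt $Q$ under which each $X^j$ is heavy-tailed or satisfies $Q(X^j>L)\ge c$.*

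**Proof.** Fix a large $N$. The function $N\sum t_j-\log\varphi(\mathbf t)$ is upper semicontinuous on $[0,\infty)^d$. It tends to $-\infty$ at infinity, because $\varphi(\mathbf t)\ge e^{2dNt_j}P(X^j>2dN)$ for every $j$. Start from the tilt at a maximiser. Taking right derivatives shows that every component which is not heavy-tailed under it has mean at least $N$.

For $j=1,\dots,d$ in turn, if $X^j$ is not heavy-tailed under the current tilt, raise $t_j$ to the largest value at which $\varphi$ has at most doubled. This value exists by monotone convergence. Each move multiplies the current law by a density of at least $1/2$. Hence heavy tails persist, and every other component always has mean at least $2^{-d}N$.

After the move in direction $j$, either $X^j$ is heavy-tailed or, by continuity, $\varphi$ has exactly doubled. In the second case, Jensen's inequality bounds the increment $\delta$ of $t_j$ by $2^d(\log2)/N$. For large $N$, the new probability of $\{X^j\le L\}$ is then at most $e^{\delta L}/2\le2/3$. The later moves leave $\{X^j>L\}$ with probability at least $c$. ∎

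A portfolio that is not concentrated has a natural scale.

**Lemma 4.5.** *Suppose that the assets are independent under each $P_m$. Let $A_m$ be events on which two entries of $W^j$ exceed $1/K$, with $K$ fixed and $\liminf P_m(A_m)>0$. Then there are $\sigma_m>0$ with $\liminf P_m(A_m,\ \sigma_m<S^j\le2\sigma_m)>0$.*

**Proof.** For $l\in\mathbb Z$ put
$$\pi_l=P_m(A_m,\ 2^l<S^j\le2^{l+1}),\qquad u_l=\sum_iP_m(2^l/K<X_i^j\le2^{l+1}).$$
Independence gives $\pi_l\le u_l^2$, and $\sum_lu_l\le n(2+\log_2K)$. Hence $P_m(A_m)\le n(2+\log_2K)\max_l\sqrt{\pi_l}$. ∎

The next lemma is a form of the theorem of Bobecka and Wesołowski (2004). We need to allow zeros and constants, so we give a proof, by the regression method of Laha and Lukacs (1960).

**Lemma 4.6.** *Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$ be independent non-negative vectors of any finite dimension, and suppose that no component of their sum $\boldsymbol\Sigma$ is almost surely zero. Suppose that $\xi_i^j=W_i^j\Sigma^j$, where $\mathbf W$ is independent of $\boldsymbol\Sigma$, has columns in $\Delta$, and has no column supported by the vertices.*

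*Then the law of $\mathbf W$ is a Dirichlet product. If $W^j$ has law $\mathrm{Dir}(A,p)$, then $\Sigma^j$ is gamma with shape $A$ (constant if $A=\infty$), and the Laplace transform of $\xi_i^j$ is the $p_i$th power of that of $\Sigma^j$.*

**Proof.** Reweight by $e^{-\mathbf u\cdot\boldsymbol\Sigma}$ with $\mathbf u>\mathbf 0$. This preserves both independence assumptions and the law of $\mathbf W$, and it makes all moments finite. Let $b_j(\mathbf u)>0$ and $C_{jk}=-\partial_kb_j$ be the means and covariances of $\boldsymbol\Sigma$, and put $p^j=EW^j$. The mean of $\xi_i^j$ is $p_i^jb_j$. Differentiation gives
$$\operatorname{Cov}(\xi_i^j,\xi_i^k)=p_i^jC_{jk}=p_i^kC_{jk}.\tag{4.3}$$
Computing the mean of $\sum_{i\ne l}\xi_i^j\xi_l^k$ in two ways gives
$$(1-\langle p^j,p^k\rangle)\,b_jb_k=(1-E\langle W^j,W^k\rangle)(C_{jk}+b_jb_k).$$
The first factor on the right is positive, since $W^j$ is not supported by the vertices. So $C_{jk}=c_{jk}b_jb_k$ with constants $c_{jk}$. The identity $\partial_kC_{jj}=\partial_jC_{jk}$ now becomes $c_{jk}(c_{jj}-c_{jk})=0$.

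If $c_{jk}\ne0$, then $c_{jj}=c_{jk}=c_{kk}$, and $p^j=p^k$ by (4.3). Again by (4.3), each $\xi_i^j/b_j-\xi_i^k/b_k$ has mean and variance zero. So columns $j$ and $k$ of $\xi$ are constant multiples of each other. Group the columns into classes by this proportionality.

Across classes $c_{jk}=0$. By (4.3), the log-Laplace transform of each $\boldsymbol\xi_i$ is then a sum over the classes, so the classes are independent.

Finally, the same computation for a single column gives $b_j'=-c_{jj}b_j^2$. Thus $\Sigma^j$ is gamma with shape $1/c_{jj}$, or constant if $c_{jj}=0$. Integrating the formula $p_i^jb_j$ for the mean gives the Laplace transform of $\xi_i^j$, and hence the Dirichlet law of $W^j$. ∎

In dimension one it suffices that the shares be independent of $\Sigma$ on $\{\Sigma>0\}$, since on $\{\Sigma=0\}$ we may define $W$ to be an independent copy.

**Lemma 4.7.** *Suppose that some portfolio is not concentrated. Let $Q_m$ be tilts and let $\sigma_m^j\to\infty$. If, for some $K$,*
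$$\limsup_mQ_m^{\otimes n}\big(1/K\le S^j/\sigma_m^j\le K\text{ for all }j\big)>0,$$
*then $\mu$ is a symmetric Dirichlet product.*

**Proof.** Pass to a subsequential limit as described after Lemma 4.1. We obtain i.i.d. finite vectors $\boldsymbol\xi_i$ with $P(\boldsymbol\Sigma>\mathbf 0)>0$. On this event their shares have law $\mu$ and are independent of $\boldsymbol\Sigma$.

Let $B_i=\{j:\xi_i^j>0\}$. Fix a value of $(B_1,\dots,B_n)$ of positive probability in which all sums are positive and some column has two positive entries. At most $d-1<n$ assets are the only positive entry of a column. So some asset, say the first, can be removed with all sums remaining positive.

Replace $B_1$ by any other value $B$ that it takes with positive probability. The new pattern also has positive probability and positive sums. The pattern is a function of the shares, so $\boldsymbol\Sigma$ has the same law given either pattern. Cancelling the Laplace transforms of the other assets shows that $\boldsymbol\xi_1$ has the same law given either support, which is impossible for two different supports.

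Hence only one support occurs, and it must be $\{1,\dots,d\}$. Lemma 4.6 applies, and exchangeability gives symmetry. ∎

### 4.2 Proof of Theorem 2.1

Only necessity remains. The law $\mu$ is invariant under permutations of the assets, so it is of type I if both portfolios are concentrated. We may therefore assume that the first portfolio is not concentrated. By Lemma 4.3,
$$X\text{ is not heavy-tailed under any tilt.}\tag{4.4}$$

Whenever the second portfolio is concentrated, we write $V=e_J$ and let $\nu$ be the law of $W$ given $J=1$. It is symmetric in positions $2,\dots,n$ and is not supported by the vertices. So if $\nu$ is Dirichlet, then $\nu=D^{(1)}_{a,r}$ for some $a\in(0,\infty]$ and $r\ge0$.

#### • Case A: there are tilts $Q_m$ with $Q_m(X>m)$ and $Q_m(Y>m)$ bounded away from zero

Let $P_m=Q_m^{\otimes n}$. Since $n\ge2$, the probability $P_m(S>m,T>m)$ is bounded away from zero. Lemmas 4.1 and 4.5 give $\sigma_m\to\infty$ with
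$$\liminf_m P_m(\sigma_m<S\le2\sigma_m,\ T>m)>0.\tag{4.5}$$
By Lemma 4.7, $\mu$ is of type II or III unless
$$P_m\big(S/\sigma_m\in[1/K,K],\ T/y_m\in[1/K,K]\big)\to0\quad\text{for all }K\text{ and all }y_m\to\infty.\tag{4.6}$$
Assume (4.6). Lemmas 4.1 and 4.5, applied on the event in (4.5), show that the second portfolio is concentrated.

Since $Y$ has no natural scale, we replace it by its rank. Write $Y_i=G_m^{-1}(\tau_i)$, where $G_m^{-1}$ is the quantile function of $Y$ under $Q_m$, the $\tau_i$ are uniform on $(0,1)$, and the pairs $(X_i,\tau_i)$ are i.i.d. Along a subsequence, $(X_i/\sigma_m,\tau_i)$ converges in law to $(\xi_i,\tau_i)$ on $[0,\infty]\times[0,1]$, and $Q_m(Y\le m/n)\to\tau_0$. Let $\tau^*=\max\tau_i$, attained at $J^*$, and let $\Sigma=\sum\xi_i$.

For $\tau\in(\tau_0,1)$ put $y_m=G_m^{-1}(\tau)$, which tends to infinity. The events $\{\tau^*>\tau\}$ and $\{T>y_m\}$ differ only where $y_m\le T\le ny_m$. By (4.6), this difference is negligible when $S/\sigma_m$ lies in a compact subset of $(0,\infty)$. Also $V_{J^*}=\max_iV_i$. Therefore (4.2) yields the following in the limit:
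$$\text{on }\{0<\Sigma<\infty,\ \tau^*>\tau_0\},\ \ (\xi/\Sigma,e_{J^*})\text{ has law }\mu\text{ and is independent of }(\Sigma,\tau^*).\tag{4.7}$$
This event has positive probability by (4.5).

Let $\kappa_\tau$ be the conditional law of $\xi_1$ given $\tau_1=\tau$, restricted to $[0,\infty)$, and put $\bar\kappa_\tau=\int_0^\tau\kappa_v\,dv$. On $\{J^*=1,\Sigma<\infty\}$, the vector $(\tau^*,\xi_1,\dots,\xi_n)$ has distribution
$$d\tau\ \kappa_\tau\otimes\bar\kappa_\tau^{\otimes(n-1)}.$$
By (4.7), there is a set $\Theta$ of positive Lebesgue measure such that, for $\tau\in\Theta$, Lemma 4.6 applies to the normalised product measure, with share law $\nu$. Hence $\nu=D^{(1)}_{a,r}$. Moreover, for some $s=s(\tau)>0$:

- the normalised $\bar\kappa_\tau$ has mean $s$ and second moment $(1+1/a)s^2$;
- the normalised $\kappa_\tau$ has mean $rs$ and second moment $r(r+1/a)s^2$.

Put $M_k(\tau)=\int z^k\bar\kappa_\tau(dz)$ for $k=0,1,2$. These functions are absolutely continuous up to any point of $\Theta$, with derivatives $\int z^k\kappa_\tau(dz)$. On $\Theta$ they satisfy $M_0M_2=(1+1/a)M_1^2$. An absolutely continuous function has zero derivative almost everywhere on its zero set. So almost everywhere on $\Theta$,
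$$\frac{M_0'}{M_0}+\frac{M_2'}{M_2}=2\,\frac{M_1'}{M_1}.$$
Dividing by $M_0'/M_0>0$ gives
$$1+\frac{r(r+1/a)}{1+1/a}=2r,\qquad\text{that is,}\qquad(r-1)(r-1-1/a)=0.$$
Thus $\mu$ is of type IV.

#### • Case B: there are no such tilts

By Lemma 4.4 and (4.4), $Y$ is heavy-tailed under some tilt, with parameter $(t_0,s)$ say. By Lemma 4.3, the second portfolio is concentrated. We show that $\nu=D^{(1)}_{a,r}$ with $r\le1$.

By (4.4), $\varphi(\cdot,s)$ is finite and continuous on an interval $[t_0,\gamma)$ and increases there to infinity. Define $t_k\uparrow\gamma$ by $\varphi(t_{k+1},s)=2\varphi(t_k,s)$, and let $Q_k$ be the tilt at $(t_k,s)$.

Under $Q_k$ we have $X\to\infty$ in probability. Indeed, $Q_k(X\le L)$ is $O(1/\varphi(t_k,s))$ if $\gamma<\infty$. If $\gamma=\infty$, it is $O(e^{-t_k})$ by comparison with $\{X>L+1\}$. Since Case A is excluded, $Y$ is tight under $(Q_k)$. It is also heavy-tailed under each $Q_k$.

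Fix $\varepsilon>0$, and take $\delta\le\varepsilon^2$ small enough for Lemma 4.2(ii). Let $g_k=g_{\delta,R_k}$ satisfy $E_{Q_k}g_k(Y)=\varepsilon$. We claim that
$$\limsup_kE_{Q_k}g_{k+1}(Y)\ge\varepsilon.\tag{4.8}$$
Otherwise $R_{k+1}<R_k$ for all large $k$. Then $R_k$ converges, so $g_k-g_{k+1}\to0$ uniformly and $E_{Q_k}g_{k+1}(Y)\to\varepsilon$. This is a contradiction.

Take $\varepsilon_m\to0$. By (4.8), choose $k_m\to\infty$ so that the corresponding weights satisfy $E_{Q_{k_m}}g_{k_m+1}(Y)\ge(1-1/m)\varepsilon_m$. Put $Q'_m=Q_{k_m+1}$, and let $\widetilde Q'_m$ be its reweighting by $g_{k_m+1}(Y)$. With $u_m=t_{k_m+1}-t_{k_m}$ we have $dQ_{k_m}/dQ'_m=2e^{-u_mX}$. Hence
$$E_{Q'_m}e^{-u_mX}=\tfrac12,\qquad\liminf_mE_{\widetilde Q'_m}e^{-u_mX}\ge\tfrac12.\tag{4.9}$$

Form the admissible sequence of Lemma 4.2(iii) from $Q'_m$ and $\widetilde Q'_m$. Both $S$ and $T$ tend to infinity in probability, so its defect tends to zero. Apply this to the functions $f(W)V_1$. The vector $V$ identifies the chosen asset, and the law of $S$ does not depend on which asset is chosen. Hence, under $\widetilde Q'_m\otimes(Q'_m)^{\otimes(n-1)}$,
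$$\sup_x\big|E[f(W)-\nu(f);\ S>x]\big|\to0\qquad\text{for every continuous }f.$$

By Lemma 4.5, there are $\sigma_m$ such that, along a subsequence, the $X_i/\sigma_m$ converge in law to independent variables $\xi_i\in[0,\infty]$ with $P(0<\Sigma<\infty)>0$. Conditioning on finiteness and applying Lemma 4.6 gives $\nu=D^{(1)}_{a,r}$.

Suppose that $r>0$, so that all shares are positive under $\nu$. If some $\xi_i$ had mass at infinity, then with positive probability it would be infinite while another was finite. That would produce a zero share. So all $\xi_i$ are finite.

By Lemma 4.6, $\xi_2$ has a Laplace transform $h$ that decreases strictly from $1$ to $0$, and $\xi_1$ has Laplace transform $h^r$. The first relation in (4.9) gives $u_m\sigma_m\to u$, where $h(u)=1/2$. The second then gives $2^{-r}\ge1/2$. Hence $r\le1$, and $\mu$ is of type IV. ∎

### 4.3 Proof of Theorem 2.2

#### • Proof of (b)

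Sufficiency was shown in Example 3.2. If no portfolio is concentrated, Lemmas 4.3 and 4.4 give tilts with $Q_m(X^j>m)\ge c$ for all $j$. Since $n\ge d$, we have $Q_m^{\otimes n}(\min_jS^j>m)\ge c^d$. Apply Lemmas 4.1 and 4.5 to the portfolios in turn. Each application restricts one side of the box to an interval $(\sigma_m^j,2\sigma_m^j]$ and keeps its probability bounded away from zero. Lemma 4.7 completes the proof.

#### • Proof of (a)

A *cell law* has a density with respect to $Q^{\otimes n}$, for some tilt $Q$, proportional to $\prod_j\Phi_j(X_1^j,\dots,X_n^j)$. Each factor has one of three forms.

- *Free:* $\Phi_j=1$.
- *Covered:* $\Phi_j(z)=\mathbf 1(\ell_j<\max_iz_i\le\ell_j')$, with $\ell_j'\le\infty$.
- *Marked:* $\Phi_j(z)=\sum_ih_j(z_i)\prod_{k\ne i}\mathbf 1(z_k\le\ell_j)$, where $h_j\ge0$ is bounded and vanishes on $[0,\ell_j]$.

A *cell* is an event that specifies the set $\{i:X_i^j>\ell_j\}$ for each $j$ that is not free. The density factorises on a cell, so the assets are independent given the cell.

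Put $Z^j=\max_iX_i^j$. A *cell sequence* is a sequence of cell laws in which the form of each factor is fixed and, for each $j$ that is not free, $\ell_j\to\infty$ and $Z^j/\ell_j\to\infty$ in probability. We always pass to a subsequence along which the cell probabilities converge, and call a cell *visible* if its limiting probability is positive.

We use the following elementary fact. If $Z_m\Rightarrow Z$ on $[0,\infty]$ and $K_m\to\infty$ slowly enough, then
$$P(Z_m>K_m)\to P(Z=\infty),\qquad P(Z_m\le1/K_m)\to P(Z=0).\tag{4.10}$$

**Step 1: the heavy-tailed portfolios.** Fix a tilt $Q$, and let $H$ be the set of components that are heavy-tailed under it. We construct an admissible cell sequence whose free portfolios are exactly those outside $H$. In each visible cell, at least $n-|H|$ assets will be *ordinary*, meaning that their conditional law tends to $Q$ in total variation.

Start from the constant sequence $Q^{\otimes n}$ and treat the elements $j\in H$ one at a time, losing at most one ordinary asset each time. Along a subsequence, the conditional law of each $X_i^j$ in each visible cell converges on $[0,\infty]$. Let $\mathcal K$ be the finite set of limit laws. An ordinary asset remains, so $\mathcal K$ contains the heavy-tailed law of $X^j$ under $Q$.

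Suppose first that some law in $\mathcal K$ has mass at infinity. By (4.10), choose $\ell_j\to\infty$ so slowly that $P_m(Z^j>\ell_j/n)$ and $P_m(Z^j>\ell_j^2)$ have the same positive limit. Conditioning on $Z^j>\ell_j$ is then asymptotically the same as conditioning on $S^j>\ell_j$. It preserves admissibility and makes $j$ covered. Ordinary assets remain ordinary, since they exceed $\ell_j$ with vanishing probability.

Otherwise all laws in $\mathcal K$ live on $[0,\infty)$. Fix a small $\varepsilon>0$, and take $\ell\ge1/\varepsilon$ with $\kappa[\ell,\infty)<\varepsilon$ for all $\kappa\in\mathcal K$. By Lemma 4.2(ii), choose $g=g_{\delta,R}$ with
$$\max_{\kappa\in\mathcal K}\int g\,d\kappa=\varepsilon,\qquad\delta R\ge1,\qquad e^{\delta\ell/\varepsilon}-1\le\varepsilon^2.$$
Let $\Phi_j$ be the marked factor with $\ell_j=\ell$ and $h_j=g\mathbf 1_{(\ell/\varepsilon,\infty)}$. The function $g$ is bounded and continuous, so cells that are not visible contribute nothing in the limit. Applying Lemma 4.2(i) and the choice of $\ell$ and $\delta$ in each visible cell gives
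$$\limsup_mE_m|g(S^j)-\Phi_j|=O(\varepsilon^2),\qquad\liminf_mE_mg(S^j)\ge p_0\varepsilon,$$
where $p_0$ is the least limiting probability of a visible cell.

Thus reweighting by $\Phi_j$ is asymptotically within $O(\varepsilon)$ of reweighting by $g(S^j)$, which preserves admissibility. Let $\varepsilon\to0$ slowly as $m\to\infty$. We obtain an admissible cell sequence in which $j$ is marked, and whose visible cells refine the old visible cells. In a new cell, all assets but one are merely conditioned on events of probability tending to one. This completes the induction.

**Step 2: the remaining portfolios.** For each integer $L$, apply Step 1 to the tilt of Lemma 4.4. Since $n-|H|\ge d-|H|$, distinct ordinary assets can exceed $L$ in the free portfolios. So $\liminf_mP_m(\min_jZ^j>L)\ge c^d$.

Pick a sufficiently late term for each $L$ and pass to a subsequence. This gives an admissible cell sequence in which $(Z^j)_j$ converges in law on $[0,\infty]^d$, with positive mass at $(\infty,\dots,\infty)$. Cover all free portfolios simultaneously, as in Step 1. By Lemma 4.1, we now have a cell sequence with no free portfolio and with defect tending to zero.

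**Step 3: the scales.** Among all cell sequences with these two properties, choose one with the largest number of marked portfolios. Conditioning $S^j$ on a half-open interval of probability bounded away from zero keeps the defect tending to zero. We claim that, for every covered $j$,
$$\limsup_m\ \sup_{\sigma>0}P_m(\sigma<Z^j\le2\sigma)>0.\tag{4.11}$$

Suppose not, and fix a small $\theta>0$. Then there are levels $v_m\ge\ell_j$ with
$$P_m(Z^j>v_m)\to\theta,\qquad P_m(v_m/n<Z^j\le v_m/\theta)\to0.$$
By independence in the visible cells, the probability that two assets exceed $v_m$ has upper limit $O(\theta^2)$. So the law conditioned on $S^j>v_m$ is asymptotically within $O(\theta)$ of the cell law in which $\Phi_j$ is marked, with level $v_m$ and $h_j=\mathbf 1_{(v_m/\theta,\,\ell_j']}$. Letting $\theta\to0$ slowly contradicts maximality. This proves (4.11).

By (4.11), there are $\sigma_m^j$ such that, along a subsequence, $(X_i^j/\sigma_m^j)_i$ converges in law on $[0,\infty]^n$, and the limit has its maximum in $(0,\infty)$ with positive probability. Since $Z^j/\ell_j\to\infty$, we have $\sigma_m^j/\ell_j\to\infty$.

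Condition on $\sigma_m^j/K_m<Z^j\le K_m\sigma_m^j$, where $K_m\to\infty$ slowly. By (4.10), this is asymptotically the same as conditioning $S^j$ on that interval. We obtain a cell sequence with vanishing defect, the same marked portfolios, and new level $\ell_j=\sigma_m^j/K_m$. After division by $\sigma_m^j$, the losses at or below this level tend to zero. By (4.10), those above it are tight in $(0,\infty)$.

Repeat this for each covered portfolio. Every conditioning has probability bounded away from zero, so tightness already obtained is kept.

**Step 4: the limit.** Along a subsequence, the cell and the rescaled losses of the covered portfolios converge jointly. Call the limiting losses $\boldsymbol\xi_i$. They are independent given the cell.

The limiting share matrix consists of the shares of $\xi$ and, for each marked portfolio, the vertex specified by the cell. Its zero pattern determines the cell, and conversely. Since the defect tends to zero, this matrix has law $\mu$ and is independent of $\boldsymbol\Sigma$. It remains independent of $\boldsymbol\Sigma$ given its own zero pattern.

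Given the pattern, a column with one positive entry is a fixed vertex, which is a degenerate Dirichlet vector. Lemma 4.6 applies to the other columns. ∎

### 4.4 Proof of Corollary 2.1

Let $h$ be the tail of the limit law. At its continuity points $u>1$,
$$\frac{P(S>ux,\ T>y)}{P(S>x,\ T>y)}\to h(u)\qquad\text{as }x\wedge y\to\infty.\tag{4.12}$$
Together with right-continuity, this gives $h(uv)=h(u)h(v)$ for $u,v>1$. Since $h$ decreases to zero, $h(u)=u^{-\alpha}$ with $\alpha\in(0,\infty]$.

Applying (2.1) at $(ux,y)$ shows that $S/x$ and $W$ are asymptotically independent. For $\beta<\beta'<\alpha$, the ratio in (4.12) with $u=2$ is at most $2^{-\beta'}$ for all large $x$ and $y$. By iteration, $(S/x)^\beta$ is uniformly integrable. As $X_k/x=W_kS/x$, we obtain
$$C_\beta=\frac{\alpha}{\alpha-\beta}\,E_\mu W_k^\beta,$$
where the fraction equals one if $\alpha=\infty$.

If $\alpha<\infty$, the same ratio is bounded away from zero for a fixed large $y$ and all large $x$. Then $P(S>x)$ decays at most polynomially, so $X$ is heavy-tailed. Lemma 4.3 gives $E_\mu W_k^\beta=1/n$.

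If $\alpha=\infty$, Theorem 2.1 shows that $W$ is a uniformly chosen vertex or has law $n^{-1}\sum_iD^{(i)}_{a,r}$. For $r=1+1/a$ this mixture equals $D_a$ by Example 3.3, so we may take $r\le1$. The moments of the beta distribution give (2.3). ∎
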